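# The Cardinality Cost of Moment-based Ambiguity in Portfolio Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many additional assets compensate an investor for not knowing the distribution of asset returns. We use the cardinality-constrained distributionally robust model of Kobayashi, Takano, and Nakata. When the mean is known, we prove that a robust investor holding $5k$ assets has a guarantee at least as good as that of an investor who holds $k$ assets and is told the entire distribution. The inequality has no error term, and the factor is independent of all problem data. We also show that $4k-4$ assets can be insufficient. When the mean is ambiguous, no finite factor suffices. In this case, we determine the largest possible remaining gap, including its leading constant, as the factor grows. The same results compare deterministic portfolios with the best randomized strategies.

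*Keywords:* Portfolio optimization, Cardinality constraint, Distributionally robust optimization, Minimax theorem, Randomized strategy

## 1. Introduction

Portfolio selection in the tradition of Markowitz (1952) relies on a return distribution that investors know only in part. Distributionally robust optimization, which goes back to Scarf (1958), responds by guarding against every distribution in an ambiguity set. This paper examines the cost of that protection when only a few assets can be held.

Popescu (2007) reduced worst-case expected utility under a given mean and covariance matrix to a univariate problem. Natarajan et al. (2010) gave tractable formulations for piecewise-linear utility functions. Delage and Ye (2010) introduced an ambiguity set that allows for errors in both moments. Kobayashi et al. (2021) combined this set with a cardinality constraint and solved the resulting problem by cutting planes. Their matrix completion theorem extends a worst-case solution for the selected assets to all assets.

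This completion depends on which assets are selected. A single distribution need not be the worst for all selections at once, and the minimax equality can fail. An investor who learns the distribution before investing may then do strictly better, as may one who chooses a portfolio at random. Delage et al. (2019) studied when randomization helps under ambiguity. Delage and Saif (2022) bounded its benefit in mixed-integer problems by that of the convex relaxation. A recent preprint (arXiv:2612.39687) relates the value of distributional information to minimax theorems.

For our model, the relaxation bound says that holding all $N$ assets is at least as good as holding $k$ assets with full information. Maurey's sampling argument (Pisier, 1981) permits fewer assets, but leaves an additive error even when the mean is known. Shalev-Shwartz et al. (2010) and Axiotis and Sviridenko (2021) enlarge the cardinality by factors that depend on condition numbers, and their benchmark is a deterministic sparse solution.

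We ask whether a universal multiple of $k$ suffices, with no error. The form of the question is borrowed from Bulow and Klemperer (1996), who priced distributional knowledge in auctions by the number of additional bidders. We know of no earlier result of this kind for moment-based ambiguity. Our contributions are the following:

- For a known mean, we prove that a blend of five portfolios from any menu is as good as the informed choice from that menu. Hence $5k$ assets suffice.
- For every $k\ge2$, we construct an instance in which $4k-4$ assets do not suffice.
- For an ambiguous mean, we bound the gap left by $rk$ assets. The bound does not involve the second-moment ambiguity parameter, and it is sharp up to the factor $\sqrt{r/(r-3)}$.

Section 2 defines the values to be compared. Section 3 treats a known mean, and Section 4 treats an ambiguous mean. Section 5 concludes, and the longer proofs appear in the appendices.

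**Notation.** We write $[N]=\{1,\dots,N\}$ and denote the probability simplex in $\mathbb R^n$ by $\Delta_n$. The Euclidean norm is $\|\cdot\|$, and $\|x\|_0$ counts the nonzero entries of $x$. For weights $w=(w_i)$ and scalars or vectors $f_i$, we put $w[f]=\sum_iw_if_i$. Once a unit vector $e$ is fixed, $v^\perp=v-(e^\top v)e$. The letter $G$ denotes a standard normal variable.

## 2. Problem formulation

In this section, we recall the model of Kobayashi et al. (2021) and introduce its informed counterpart.

### 2.1. Portfolio optimization model

The portfolios with at most $k$ assets form the set $\mathcal X_k=\{x\in\Delta_N\mid\|x\|_0\le k\}$. Given $\hat\mu\in\mathbb R^N$, $\hat\Sigma\succ O$, $\kappa_1\ge0$, and $\kappa_2\ge1$, the ambiguity set $\mathcal D$ consists of the distributions $F$ of the return vector $\xi\in\mathbb R^N$ such that
$$
(\mathbb E_F\xi-\hat\mu)^\top\hat\Sigma^{-1}(\mathbb E_F\xi-\hat\mu)\le\kappa_1,\qquad
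\mathbb E_F(\xi-\hat\mu)(\xi-\hat\mu)^\top\preceq\kappa_2\hat\Sigma .
$$
The utility function is $u(y)=\min_{\ell\in[L]}\{a^{(\ell)}y+b^{(\ell)}\}$. We write the loss as $\psi=-u=\max_\ell\psi_\ell$, where $\psi_\ell(y)=-a^{(\ell)}y-b^{(\ell)}$. For $\gamma>0$, the objective is
$$
J(x,F)=C(x)+\mathbb E_F\,\psi(\xi^\top x),\qquad C(x)=\frac{\|x\|^2}{2\gamma}.
$$
We also put $a_{\max}=\max_\ell|a^{(\ell)}|$ and $\sigma_{\max}^2=\max_n\hat\Sigma_{nn}$.

### 2.2. Robust and informed investors

The guarantees of the robust and informed investors are, respectively,
$$
V(k)=\min_{x\in\mathcal X_k}\sup_{F\in\mathcal D}J(x,F),\qquad
W(k)=\sup_{F\in\mathcal D}\min_{x\in\mathcal X_k}J(x,F).
$$
The algorithm of Kobayashi et al. (2021) computes $V(k)$, and clearly $W(k)\le V(k)$.

A *lottery* is a finitely supported probability distribution $p$ on $\mathcal X_k$. The functions $J(\cdot,F)$ are uniformly equicontinuous, and $\mathcal D$ is convex. Applying the minimax theorem to finite nets of $\mathcal X_k$ therefore gives
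$$
W(k)=\inf_p\sup_{F\in\mathcal D}p[J(\cdot,F)].\tag{1}
$$
Thus $W(k)$ is also the best guarantee available through randomization.

### 2.3. Standardized returns

Write $\xi=\hat\mu+(\kappa_2\hat\Sigma)^{1/2}\zeta$. Membership in $\mathcal D$ becomes
$$
\|\mathbb E\zeta\|^2\le\theta:=\min\{1,\kappa_1/\kappa_2\},\qquad\mathbb E\zeta\zeta^\top\preceq I.\tag{2}
$$
The portfolio return is $m(x)+v(x)^\top\zeta$, where $m(x)=\hat\mu^\top x$ and $v(x)=(\kappa_2\hat\Sigma)^{1/2}x$. Note that $v(x)\ne0$ on $\Delta_N$.

For $\eta\in\Delta_L$, let $\psi_\eta=\sum_\ell\eta_\ell\psi_\ell$, and let $g_\ell$ be the slope of $\psi_\ell-\psi_\eta$. Define
$$
d(\eta)=\Big(\sum_\ell\eta_\ell g_\ell^2\Big)^{1/2},\qquad
\phi(m,S)=\max_{\eta\in\Delta_L}\big\{\psi_\eta(m)+d(\eta)\sqrt S\big\}.\tag{3}
$$
The variance $d(\eta)^2$ is concave in $\eta$, so the expression in braces is jointly concave in $(\eta,S)$. The next lemma is a form of the known univariate reduction (Popescu, 2007; Natarajan et al., 2010).

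**Lemma 1.** *The maximum of $\mathbb E\psi(m+Y)$ subject to $\mathbb EY=0$ and $\mathbb EY^2\le S$ is $\phi(m,S)$. If $\kappa_1=0$, then $\sup_FJ(x,F)=C(x)+\phi(m(x),\|v(x)\|^2)$.*

*Proof.* Let $\eta$ be the law of an index $\ell$ that is active at $m+Y$. Then
$$\mathbb E\psi(m+Y)=\psi_\eta(m)+\mathbb E[g_\ell Y]\le\psi_\eta(m)+d(\eta)\sqrt S.$$
Conversely, draw $\ell$ from a maximizer $\eta$ in (3) and take $Y=\sqrt S g_\ell/d(\eta)$, or $Y=0$ if $d(\eta)=0$. For the last claim, $Y=v^\top\zeta$ is always admissible with $S=\|v\|^2$, and every admissible $Y$ arises from $\zeta=Yv/\|v\|^2$. ∎

## 3. Cardinality cost under a known mean

In this section, we construct one distribution that is unfavorable to all portfolios at once. We then compare its effect with the worst-case loss of a blend of a few portfolios.

### 3.1. A common distribution for all portfolios

For $H\in\mathbb R$ and $t\ge0$, define
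$$
\Omega(H,t)=\sqrt{\tfrac34H^2+\tfrac7{12}t^2}-\tfrac12H .
$$
This function is nonnegative, convex, and positively homogeneous. Squaring shows that
$$
\omega\ge\Omega(H,t)\quad\Longrightarrow\quad\tfrac76t^2+(\omega-H)^2\le3\omega^2.\tag{4}
$$
In particular, $\Omega(H,t)\ge t/\sqrt3$.

**Lemma 2.** *There are affine functions $H_\eta:\mathbb R\to\mathbb R$, depending continuously on $\eta$ in $\{\eta\in\Delta_L\mid d(\eta)>0\}$, with the following property. For each such $\eta$, each unit vector $e$, and all $\lambda_1,\lambda_2\ge0$ with $\lambda_1^2+\lambda_2^2=1$, there is a random vector $\zeta$ with $\mathbb E\zeta=0$ and $\mathbb E\zeta\zeta^\top\preceq I$ such that*
$$
\mathbb E\psi(m+v^\top\zeta)\ge\psi_\eta(m)+d(\eta)\Big(\lambda_1e^\top v+\lambda_2\,\Omega\big(\lambda_2H_\eta(m),\|v^\perp\|\big)\Big)
$$
*for all $m\in\mathbb R$ and $v\in\mathbb R^N$.*

*Proof.* See Appendix A. ∎

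The distribution uses the extremal law of Lemma 1 along $e$ and a Gaussian scale mixture in the other directions. Using a Gaussian vector to serve all directions is familiar from the little Grothendieck inequality and from Nesterov (1998).

### 3.2. Reduction of the number of portfolios

The next lemma shortens a convex combination while preserving several averages exactly.

**Lemma 3.** *Let $p$ be a probability vector. Let $f_i\in\mathbb R^q$, $y_i\in\mathbb R^N$, and $z_i,c_i\in\mathbb R$ all have $p$-average zero. For every integer $s\ge3$ and every $\chi\in[0,1]$, there is a probability vector $w$, supported on at most $q+s$ points of the support of $p$, such that $w[f]=0$ and*
$$
w[c]+\|w[y]\|^2+w[z]^2\le\frac{p[\|y\|^2]}{s-1+\chi}+\frac{\chi^2\,p[z^2]}{s-\frac32+\chi}.
$$

*Proof.* See Appendix B. ∎

The case $q=0$, $z=0$, $\chi=1$ is Maurey's bound. Removing points within the kernel of exact equations is the method of Carathéodory's theorem. It also underlies balanced sampling (Deville and Tillé, 2004) and constrained spectral sparsification (see Friedland, 2026). Our application needs the explicit constants and the parameter $\chi$, which controls $z$ more cheaply than another equation would.

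### 3.3. Minimax inequality with five portfolios

These two lemmas and a fixed-point argument yield our main result.

**Theorem 4.** *Let $\kappa_1=0$, let $\mathcal A\subseteq\Delta_N$ be nonempty and compact, and let $C$ be any continuous convex function on $\Delta_N$. There is a convex combination $x^\star$ of at most five elements of $\mathcal A$ such that*
$$
\sup_{F\in\mathcal D}J(x^\star,F)\le\sup_{F\in\mathcal D}\min_{x\in\mathcal A}J(x,F).
$$
*In particular, $V(5k)\le W(k)$ for every $k$.*

*Proof.* See Appendix C. ∎

By (1), the deterministic problem with $5k$ assets therefore matches every lottery over portfolios with $k$ assets. Convex side constraints can be imposed at no extra cost, because $x^\star$ inherits them from $\mathcal A$.

**Remark 1.** The matrix inequality in (2) is essential. Suppose that we require only $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le1$, and take $u(y)=\min\{y,0\}$. The expected loss is then $\frac12\mathbb E|\xi^\top x|$. Hence $V(r)\ge1/(2\sqrt r)$, whereas averaging over the assets gives $W(1)\le1/(2\gamma)+1/(2\sqrt N)$. No universal factor exists for this ambiguity set.

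### 3.4. Lower bound

The factor in Theorem 4 cannot be reduced below four, even for the original regularization term and a fixed increasing utility function.

**Theorem 5.** *Let $(\kappa_1,\kappa_2)=(0,1)$ and $u(y)=\min\{9y+4,\,5y,\,y+4\}$. For every $k\ge2$, there are $\hat\mu$, $\hat\Sigma\succ O$, and $\gamma>0$, with $N=9k-8$, such that $V(4k-4)>W(k)$.*

*Proof.* See Appendix D. ∎

## 4. Cardinality cost under an ambiguous mean

We now allow $\kappa_1>0$. We first observe that the factor five still pays for all information other than the mean.

### 4.1. Information beyond the mean

Let $\mathcal D_\mu$ be the set of distributions in $\mathcal D$ with mean $\mu$.

**Corollary 6.** *If $\kappa_1<\kappa_2$ and $\mathcal D_\mu\ne\emptyset$, then*
$$\min_{x\in\mathcal X_{5k}}\sup_{F\in\mathcal D_\mu}J(x,F)\le W(k).$$

*Proof.* The set $\mathcal D_\mu$ consists of the distributions with mean $\mu$ and covariance matrix at most $\kappa_2\hat\Sigma-(\mu-\hat\mu)(\mu-\hat\mu)^\top$. This matrix dominates $(\kappa_2-\kappa_1)\hat\Sigma\succ O$. Apply Theorem 4 to $\mathcal D_\mu$ and use $\mathcal D_\mu\subseteq\mathcal D$. ∎

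### 4.2. Size of the remaining gap

The following theorem concerns an investor who receives no additional information.

**Theorem 7.** *For all $\kappa_1\ge0$, all $k\geq1$, and all integers $r\ge6$,*
$$
V(rk)\le W(k)+a_{\max}\sigma_{\max}\sqrt{\frac{\kappa_1}{(r-3)k}}.\tag{5}
$$
*Conversely, fix $r,k\ge1$ and $0<\kappa_1\le\kappa_2$. The supremum of $V(rk)-W(k)$ over instances with $a_{\max}=\sigma_{\max}=1$ is at least $\sqrt{\kappa_1/(rk)}$.*

*Proof.* See Appendix E. ∎

Consequently, a universal factor $r$ with $V(rk)\le W(k)$ exists if and only if $\kappa_1=0$. For $0<\kappa_1\le\kappa_2$, the largest normalized gap is $(1+O(1/r))\sqrt{\kappa_1/(rk)}$, uniformly in $k$ and $\kappa_2$.

## 5. Conclusion

We measured the cost of moment-based ambiguity by the number of additional assets needed to offset it. All information beyond the mean is worth at most a fivefold increase in cardinality, and no factor below four is always enough. Information about the mean cannot be offset by any universal factor, and we determined its residual value to leading order.

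Two questions remain open. We have not determined the optimal factor within the interval $[4,5]$. In addition, Theorem 4 is an existence result, and we do not know whether a portfolio with $O(k)$ assets and guarantee $W(k)$ can be found efficiently.

## Appendix A. Proof of Lemma 2

**A Gaussian estimate.** We first show that, for all real $h$ and $t$,
$$
\mathbb E|h+tG|\ge\sqrt{\tfrac34h^2+\tfrac7{12}t^2}.\tag{A.1}
$$
By symmetry and homogeneity, we may take $t=1$. Put $M(h)=\mathbb E|h+G|$ and $x=h^2$. If $x\ge7/3$, the bound $M(h)\ge|h|$ suffices.

Suppose that $x\le7/3$. We have $M(0)=\sqrt{2/\pi}$, $M'(0)=0$, and
$$M''(h)=\sqrt{2/\pi}\,e^{-h^2/2}\ge\sqrt{2/\pi}\,(1-h^2/2).$$
Hence $M(h)\ge\sqrt{2/\pi}\,(1+x/2-x^2/24)>0$. Squaring, dropping the term in $x^4$, and using $2/\pi>7/11$ gives
$$
264\big(M(h)^2-\tfrac34x-\tfrac7{12}\big)\ge14-30x+28x^2-7x^3\ge7\big(\tfrac52-x\big)\big(x-\tfrac34\big)^2\ge0 .
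$$

**A scale mixture.** Fix $\eta$ with $d=d(\eta)>0$. We construct $R\ge0$, independent of $G$, such that $\mathbb ER^2=1$ and
$$
\mathbb E\psi(m+tRG)\ge\psi_\eta(m)+d\,\Omega(H_\eta(m),t)\qquad(m\in\mathbb R,\ t\ge0).\tag{A.2}
$$
We use the standard decomposition of a centered law into centered two-point laws. Let $Z=\sum_\ell\eta_\ell\max\{g_\ell,0\}>0$. For each pair $(\ell,j)$ with $g_\ell>0>g_j$, put
$$
D=\frac{g_\ell-g_j}2,\qquad\beta=-\frac{g_\ell+g_j}{2D},\qquad P_{\ell j}=\frac{2D\eta_\ell\eta_j}Z .
$$
Then $|\beta|<1$ and $(1-\beta^2)D^2=|g_\ell g_j|$. Since $\sum_\ell\eta_\ell g_\ell=0$, splitting each mass $P_{\ell j}$ between $\ell$ and $j$ in the proportions $(1+\beta)/2$ and $(1-\beta)/2$ recovers $\eta$ on the indices with $g_\ell\ne0$. Also, $\sum P_{\ell j}|g_\ell g_j|=d^2$.

Select the pair $(\ell,j)$ with probability $P_{\ell j}$, and then set $R=D/d$ with conditional probability $1-\beta^2$. In all other cases, set $R=0$. This gives $\mathbb ER^2=1$.

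Condition on a selected pair, and let $h=(\psi_\ell(m)-\psi_j(m))/2$. Because $\psi\ge\max\{\psi_\ell,\psi_j\}$, the conditional expected loss exceeds $\frac{1+\beta}2\psi_\ell(m)+\frac{1-\beta}2\psi_j(m)$ by at least
$$
\mathbb E\Big|(1-\beta^2)h+\frac{t|g_\ell g_j|}dG\Big|+\beta^2|h|-\beta h.\tag{A.3}
$$
Put $H_{\ell j}=2\beta(1-|\beta|)h$. Then $|H_{\ell j}|\le(1-\beta^2)|h|$ and $\beta^2|h|-\beta h\ge-H_{\ell j}/2$. By (A.1), expression (A.3) is at least $\Omega(H_{\ell j},t|g_\ell g_j|/d)$.

On the remaining mass, which corresponds to the indices with $g_\ell=0$, we use $\psi(m)\ge\psi_\ell(m)$. Summing and using the convexity and homogeneity of $\Omega$ proves (A.2) with
$$H_\eta(m)=\frac1d\sum P_{\ell j}H_{\ell j}.$$
This function is affine in $m$. For a given pair, $D$ does not depend on $\eta$, and the pair enters or leaves the sum only when $|\beta|=1$, where its term vanishes. Thus $H_\eta$ is continuous in $\eta$.

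**The random vector.** With probability $\lambda_1^2$, draw $\ell$ from $\eta$ and set $\zeta=g_\ell e/(d\lambda_1)$. With probability $\lambda_2^2$, set $\zeta=R\mathbf G/\lambda_2$, where $\mathbf G$ is an independent standard Gaussian vector in the orthogonal complement of $e$. A branch of probability zero is omitted. Then $\mathbb E\zeta=0$ and $\mathbb E\zeta\zeta^\top\preceq I$.

On the first branch, $\psi\ge\psi_\ell$ shows that the expected loss is at least $\psi_\eta(m)+d\,e^\top v/\lambda_1$. On the second, we apply (A.2) with $t=\|v^\perp\|/\lambda_2$. Averaging the two bounds proves the lemma.

## Appendix B. Proof of Lemma 3

**Removing one point.** Let $w$ be a probability vector with exactly $q+n+1$ positive entries, where $n\ge s$, and restrict all vectors to its support. Choose an $n$-dimensional subspace $K$ of $\{\delta\mid\sum_i\delta_i=0,\ \delta[f]=0\}$. Let $\lambda$ be a linear functional on $K$, and let
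$$Q(\delta)=\alpha\|\delta[y]\|^2+\delta[z]^2,\qquad\alpha\ge0.$$
Put $\epsilon_n=(n-1+\chi)^{-2}$. We claim that some $\delta\in K$ makes $w+\delta$ nonnegative with smaller support and satisfies
$$
\lambda(\delta)+Q(\delta)\le\epsilon_n\Big(\alpha\big(w[\|y\|^2]-\|w[y]\|^2\big)+\chi^2w[z^2]\Big).\tag{B.1}
$$
The right side is nonnegative. If $Q$ is singular on $K$, take a null direction with $\lambda\le0$ and follow it until a weight vanishes.

Otherwise, equip $K$ with the inner product $\langle\delta,\delta'\rangle=\sum_i\delta_i\delta'_i/w_i$. Write $Q(\delta)=\langle\delta,A\delta\rangle$ and put $\rho=1/\operatorname{tr}A^{-1}$. If $\delta^0$ minimizes $\lambda+Q$, then
$$
\mathcal E=\{\delta\in K\mid\lambda(\delta)+Q(\delta)\le\rho\}=\{\delta\in K\mid Q(\delta-\delta^0)\le\rho+Q(\delta^0)\}
$$
is an ellipsoid containing $0$.

Suppose that $w+\delta>0$ throughout $\mathcal E$. Let $k_i\in K$ represent the functional $\delta\mapsto\delta_i/w_i$. Minimizing $1+\langle k_i,\delta\rangle$ over $\mathcal E$ gives
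$$
(\rho+Q(\delta^0))\langle k_i,A^{-1}k_i\rangle<(1+\langle k_i,\delta^0\rangle)^2 .
$$
By definition, $\sum_iw_ik_i=0$ and $\sum_iw_i\,k_i\otimes k_i$ is the identity on $K$. Averaging with weights $w_i$ therefore yields $Q(\delta^0)<\rho\langle\delta^0,\delta^0\rangle$. This is impossible, since every eigenvalue of $A$ is at least $\rho$. By convexity, $\mathcal E$ contains a point $\delta$ for which $w+\delta$ is nonnegative and has a zero entry.

It remains to bound $\rho$. Take an orthonormal basis $\delta^1,\dots,\delta^n$ of $K$ with $\delta^j[z]=0$ for $j<n$. Since $\operatorname{tr}A^{-1}\ge\sum_j1/Q(\delta^j)$, the Cauchy–Schwarz inequality gives
$$
(n-1+\chi)^2\rho\le\sum_{j<n}Q(\delta^j)+\chi^2Q(\delta^n)\le\alpha\sum_{j\le n}\|\delta^j[y]\|^2+\chi^2\delta^n[z]^2 .
$$
The functions $i\mapsto\delta_i^j/w_i$ and the constant function $1$ are orthonormal in $L^2(w)$. Bessel's inequality now proves (B.1).

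**Iteration.** Set $\alpha_s=1$ and $\beta_s=0$, and define $\alpha_{n+1}=(1-\epsilon_n)\alpha_n$ and $\beta_{n+1}=\beta_n+\chi^2\epsilon_n$. Consider
$$
\Gamma_n(w)=w[c]+\alpha_n\|w[y]\|^2+(1-\alpha_n)\,w[\|y\|^2]+w[z]^2+\beta_n\,w[z^2].
$$
The difference $\Gamma_{n+1}(w)-\Gamma_n(w)$ is the right side of (B.1) with $\alpha=\alpha_n$. The difference $\Gamma_n(w+\delta)-\Gamma_n(w)$ has the form $\lambda(\delta)+Q(\delta)$.

Thus any $w$ with at most $q+n+1$ positive entries can be replaced by a probability vector $w'$ with at most $q+n$ positive entries, such that $w'[f]=w[f]$ and $\Gamma_n(w')\le\Gamma_{n+1}(w)$. If the support is already small enough, we take $w'=w$.

Starting from $p$ and a sufficiently large $n$, we reach $w$ with at most $q+s$ positive entries and
$$\Gamma_s(w)\le\Gamma_n(p)=(1-\alpha_n)\,p[\|y\|^2]+\beta_n\,p[z^2].$$
Finally, telescoping gives
$$
\prod_{n\ge s}(1-\epsilon_n)=1-\frac1{s-1+\chi},\qquad\sum_{n\ge s}\epsilon_n\le\frac1{s-\frac32+\chi},
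$$
where the second bound uses $x^{-2}\le(x-\frac12)^{-1}-(x+\frac12)^{-1}$. The lemma follows.

## Appendix C. Proof of Theorem 4

If all slopes $a^{(\ell)}$ coincide, then $J$ does not depend on $F$ and the claim is immediate. We assume otherwise.

The blends of five elements of $\mathcal A$ form a compact set, so it suffices to prove the inequality up to an arbitrarily small error. By equicontinuity, we may also assume that $\mathcal A=\{x^1,\dots,x^n\}$ is finite. Write $m_i$, $v_i$, and $C_i$ for the values at $x^i$, and let $W_{\mathcal A}$ be the right side of the theorem.

Fix $\varepsilon\in(0,1/L)$ and let $\Delta_L^\varepsilon=\{\eta\in\Delta_L\mid\eta_\ell\ge\varepsilon\text{ for all }\ell\}$. We have $d(\eta)>0$ on this set. Define $\phi_\varepsilon$ by restricting the maximum in (3) to $\Delta_L^\varepsilon$. It is concave in $S$ and converges to $\phi$ uniformly on bounded sets as $\varepsilon\to0$.

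**A fixed point.** For $p\in\Delta_n$, $\eta\in\Delta_L^\varepsilon$, and $T\ge0$, define
$$
\bar m=p[m],\qquad\alpha=\|p[v]\|>0,\qquad e=p[v]/\alpha,\qquad S=\alpha^2+T^2,
$$
$$
H_i=\frac T{\sqrt S}H_\eta(m_i),\qquad\omega_i=\Omega(H_i,\|v_i^\perp\|)+\varepsilon,
$$
$$
P_i=C_i+\psi_\eta(m_i)+\frac{d(\eta)}{\sqrt S}\big(\alpha\,e^\top v_i+T\omega_i\big).
$$
All these quantities are continuous in $(p,\eta,T)$. Since $T/\sqrt S\le1$, the numbers $\omega_i$ have an upper bound $T_{\max}$ independent of $(p,\eta,T)$.

On $\Delta_n\times\Delta_L^\varepsilon\times[0,T_{\max}]$, consider the correspondence
$$
(p,\eta,T)\mapsto\operatorname*{argmin}_{p'\in\Delta_n}p'[P]\ \times\ \operatorname*{argmax}_{\eta'\in\Delta_L^\varepsilon}\big\{\psi_{\eta'}(\bar m)+d(\eta')\sqrt S\big\}\ \times\ \{p[\omega]\}.
$$
It has a closed graph and nonempty convex values, so Kakutani's theorem provides a fixed point. We work at this point from now on. In particular, $T=p[\omega]>0$.

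Lemma 2 with $(\lambda_1,\lambda_2)=(\alpha,T)/\sqrt S$ and the bound $d(\eta)\le a_{\max}$ give an $F\in\mathcal D$ with $J(x^i,F)\ge P_i-\varepsilon a_{\max}$ for all $i$. Since $p$ is supported on the minimizers of $P_i$,
$$
P_i\le W_{\mathcal A}+\varepsilon a_{\max}\qquad\text{whenever }p_i>0.\tag{C.1}
$$

**Selection of five portfolios.** Let $\bar H=p[H]$. Put $h_i=H_i/\bar H$ if $\bar H\ne0$, and $h_i=1$ otherwise. In both cases, $h_i$ is an affine function of $m_i$ whose value at $\bar m$ is $1$. Define
$$
\tilde p_i=\frac{p_i\omega_i}T,\qquad f_i=\frac{(m_i-\bar m,\ e^\top v_i-\alpha)}{\omega_i},\qquad y_i=\frac{v_i^\perp}{\omega_i},\qquad z_i=1-\frac{Th_i}{\omega_i}.
$$
Then $\tilde p$ is a probability vector under which $f$, $y$, and $z$ have average zero. Put $A=\tilde p[\|y\|^2]$ and $B=\tilde p[z^2]$. By (4),
$$
\tfrac76A\le3-\tilde p\big[(1-H/\omega)^2\big].
$$

If $\bar H=0$, then $\tilde p[H/\omega]=0$, so the last average is at least $1$. We then set $\chi=0$. If $\bar H\ne0$, then $H_i/\omega_i=\vartheta(1-z_i)$ with $\vartheta=\bar H/T$. The last average equals $(1-\vartheta)^2+\vartheta^2B\ge B/(1+B)$, and we set $\chi=1/(1+B)$.

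In both cases, $A\le\frac67(2+\chi)$ and $\chi^2B=\chi(1-\chi)$. Therefore
$$
\frac A{2+\chi}+\frac{\chi^2B}{\frac32+\chi}\le\frac67+\frac{\chi(1-\chi)}{\frac32+\chi}\le1,
$$
where the last step follows from $7\chi^2-6\chi+\frac32>0$.

Lemma 3 with $q=2$, $s=3$, and $c=0$ now gives $\tilde w$, supported on at most five points of the support of $p$, with
$$\tilde w[f]=0,\qquad\|\tilde w[y]\|^2+\tilde w[z]^2\le1.$$
Set $w_i=T'\tilde w_i/\omega_i$, where $T'>0$ is chosen so that $w$ is a probability vector. Then
$$
w[\omega]=T',\qquad w[m]=\bar m,\qquad w[e^\top v]=\alpha,\qquad w[h]=1.
$$
It follows that $\tilde w[z]=1-T/T'$ and $\tilde w[y]=w[v^\perp]/T'$. Hence
$$
\|w[v^\perp]\|^2\le T'^2-(T'-T)^2=2TT'-T^2.\tag{C.2}
$$

**Comparison of the losses.** Let $x^\star=\sum_iw_ix^i$. By (C.2), $\|v(x^\star)\|^2\le S+2T(T'-T)$.

The concave function $\phi_\varepsilon(\bar m,\cdot)$ majorizes $S'\mapsto\psi_\eta(\bar m)+d(\eta)\sqrt{S'}$, with equality at $S>0$ by the fixed-point property. Its supergradient at $S$ must therefore be $d(\eta)/(2\sqrt S)$. Together with the convexity of $C$, this gives
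$$
\begin{aligned}
C(x^\star)+\phi_\varepsilon(\bar m,\|v(x^\star)\|^2)
&\le w[C]+\psi_\eta(\bar m)+\frac{d(\eta)}{\sqrt S}\big(S+T(T'-T)\big)\\
&=w[C]+\psi_\eta(\bar m)+\frac{d(\eta)}{\sqrt S}\big(\alpha^2+TT'\big)=w[P].
\end{aligned}
$$
By (C.1), $w[P]\le W_{\mathcal A}+\varepsilon a_{\max}$. Letting $\varepsilon\to0$ and using Lemma 1 proves the inequality. For $\mathcal A=\mathcal X_k$, the blend belongs to $\mathcal X_{5k}$.

## Appendix D. Proof of Theorem 5

We first construct nine items with linear costs such that a lottery beats every blend of three. We then realize these items as portfolios.

The loss is $\psi(y)=\psi^\circ(y)-5y$, where $\psi^\circ(y)=\max_{j\in\{0,\pm2\}}(2jy-j^2)$. The function $\psi^\circ$ agrees with $y^2$ on $\{0,\pm2\}$. Assigning probabilities $(m^2+S\pm2m)/8$ to $\pm2$ and the rest to $0$ shows that
$$
\phi(m,S)\ge m^2+S-5m\qquad\text{if }2|m|\le m^2+S\le4.\tag{D.1}
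$$

**Nine items.** Let $o_1,\dots,o_7$ be the vertices of a regular heptagon on the unit circle, and let $o_8=o_9=0$. Write $\mathbb E_0$ and $\operatorname{Var}_0$ for the mean and variance under the uniform law on $[7]$. There is $\rho_0\in(0,1)$ such that
$$
2\|\mathbb E_0[j_io_i]\|^2\le\rho_0\operatorname{Var}_0(j)\qquad\text{for all }j\in\{0,\pm2\}^7.\tag{D.2}
$$
Indeed, Bessel's inequality gives this bound with constant $1$, with equality only when $j_i$ is an affine function of $o_i$. A nonconstant affine function takes at least four values on the heptagon. The inequality is thus strict for each of the finitely many nonconstant $j$.

Choose $P\in(\rho_0,1)$ and $\rho\in(P\rho_0,P^2)$. Let $p_i=P/7$ for $i\le7$, and let $p_8=p_9=(1-P)/2$. For small $\delta,\tau>0$, define
$$
m_i=\delta(\mathbf 1_{i=8}-p_8),\qquad\alpha_i=1+\delta(\mathbf 1_{i=9}-p_9),
$$
$$
v_i=(\alpha_i,\tau o_i)\in\mathbb R^3,\qquad c_i=5m_i-2\alpha_i<0 .
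$$

**The lottery.** Fix $\zeta=(Y,\zeta')\in\mathbb R\times\mathbb R^2$, and let $j_i$ be active in $\psi^\circ$ at $m_i+v_i^\top\zeta$. Completing squares gives
$$
p[\psi^\circ(m+v^\top\zeta)]\le Y^2+\frac{\rho\tau^2}2\|\zeta'\|^2+\Big\{2p[jm]+p[j\alpha]^2+\frac2\rho\|p[jo]\|^2-p[j^2]\Big\}.
$$
The expression in braces vanishes when $j$ is constant. For nonconstant $j$, its limit as $\delta\to0$ is at most $(P\rho_0/\rho-1)\operatorname{Var}_p(j)<0$, by (D.2) and $P\operatorname{Var}_0(j)\le\operatorname{Var}_p(j)$. We fix $\delta$ so small that the expression is nonpositive for every $j$. This choice is independent of $\tau$.

Since $p[c]=-2$ and $p[m]=0$, every centered $\zeta$ with $\mathbb E\zeta\zeta^\top\preceq I$ satisfies
$$
p[c]+\mathbb E\,p[\psi(m+v^\top\zeta)]\le-1+\rho\tau^2.\tag{D.3}
$$

**Blends of three items.** For small $\delta$ and $\tau$, inequality (D.1) applies to every $w\in\Delta_9$ and yields
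$$
w[c]+\phi(w[m],\|w[v]\|^2)\ge-1+\delta^2\big((w_8-p_8)^2+(w_9-p_9)^2\big)+\tau^2\|w[o]\|^2 .
$$
Suppose that $w$ has at most three positive entries. If $w_8w_9=0$, the right side is at least $-1+\delta^2p_8^2$. Otherwise, at most one of the first seven items is used, with weight $w_0=1-w_8-w_9$. The right side is then at least
$$
-1+\frac{\delta^2}2(w_0-P)^2+\tau^2w_0^2\ge-1+\frac{\delta^2}{\delta^2+2\tau^2}P^2\tau^2 .
$$
Since $P^2>\rho$, we can fix $\tau$ so small that both bounds exceed $-1+\rho\tau^2$ by some $\epsilon>0$.

**Realization by assets.** Take one common asset with coordinate vector $e_0$, and nine disjoint blocks $B_1,\dots,B_9$ of $k-1$ further assets each. For small $\gamma$, the portfolios
$$
x^i=(1+\gamma c_i)e_0-\frac{\gamma c_i}{k-1}\mathbf 1_{B_i}\qquad(i\in[9])
$$
belong to $\mathcal X_k$ and are linearly independent. Uniformly in $w\in\Delta_9$,
$$C\Big(\sum_iw_ix^i\Big)=\frac1{2\gamma}+w[c]+O(\gamma).$$
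Fix $\gamma$ so that this error is at most $\epsilon/3$.

Choose $\hat\mu$ and a matrix $U$ with $\hat\mu^\top x^i=m_i$ and $Ux^i=v_i$. Let $\Pi$ be the orthogonal projection onto the complement of the span of the $x^i$. For $\Lambda>0$, set
$$
M=\big(U^\top,\ \Lambda^{-1}I,\ \Lambda\Pi\big),\qquad\hat\Sigma=MM^\top\succ O .
$$
Every admissible $\xi$ equals $\hat\mu+M\zeta$, where $\zeta=M^\top\hat\Sigma^{-1}(\xi-\hat\mu)$ is centered and $\mathbb E\zeta\zeta^\top\preceq I$. Since $\Pi x^i=0$ and $\psi$ is Lipschitz, (D.3) gives
$$
\limsup_{\Lambda\to\infty}W(k)\le\frac1{2\gamma}-1+\rho\tau^2+\frac\epsilon3 .
$$

Let $x_\Lambda$ attain $V(4k-4)$. This value stays bounded as $\Lambda\to\infty$, because $x^1$ is feasible. Since $\phi(m,S)\to\infty$ as $S\to\infty$, uniformly for bounded $m$, we have $\Pi x_\Lambda\to0$.

Every limit point of $x_\Lambda$ thus has the form $\sum_iw_ix^i$. Its block coordinates force $w\ge0$, and the budget constraint forces $\sum_iw_i=1$. Four positive weights would require $4k-3$ assets, so at most three are positive. Using $x_\Lambda^\top\hat\Sigma x_\Lambda\ge\|Ux_\Lambda\|^2$, we obtain
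$$
\liminf_{\Lambda\to\infty}V(4k-4)\ge\frac1{2\gamma}-1+\rho\tau^2+\frac{2\epsilon}3 .
$$
A sufficiently large $\Lambda$ proves the theorem.

## Appendix E. Proof of Theorem 7

Let $p$ be a lottery over portfolios $x^i\in\mathcal X_k$, and let $U=\sup_Fp[J(\cdot,F)]$. By (1), it suffices to prove (5) with $U$ in place of $W(k)$. Put
$$\bar x=p[x],\quad\bar m=m(\bar x),\quad\alpha=\|v(\bar x)\|,\quad e=v(\bar x)/\alpha,\quad\bar t=p[\|v^\perp\|].$$

**A lower bound on $U$.** Let $\beta^2\le\theta$, and take $\zeta$ from Lemma 2. The vector $\beta e+(I-\beta^2ee^\top)^{1/2}\zeta$ satisfies (2). Lemma 2 and $\Omega(H,t)\ge t/\sqrt3$ give
$$
U\ge p[C]+\psi_\eta(\bar m+\beta\alpha)+d(\eta)\big(\lambda_1\sqrt{1-\beta^2}\,\alpha+\lambda_2\bar t/\sqrt3\big).
$$
When $d(\eta)=0$, the same bound follows by taking $\zeta=0$. Maximizing over $\lambda$ and $\eta$ yields
$$
U\ge p[C]+\phi\big(\bar m+\beta\alpha,\ (1-\beta^2)\alpha^2+\bar t^{\,2}/3\big)\qquad(\beta^2\le\theta).\tag{E.1}
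$$

**Control of $\bar t$.** We construct a lottery $p'$ on $\mathcal X_k$ with mean $\bar x$ such that
$$
p'[C]\le p[C],\qquad p'[\|v^\perp\|]^2\le\kappa_2\sigma_{\max}^2/k.\tag{E.2}
$$
If $\|\bar x\|_0\le k$, the point mass at $\bar x$ works. Otherwise, choose $\tau>0$ so that the numbers $\nu_n=\min\{1,\bar x_n/\tau\}$ sum to $k$. Then $\tau\le1/k$.

We use determinantal sampling, as in Loonis and Mary (2019). By the Schur–Horn theorem, there is an orthogonal projection $K$ of rank $k$ with diagonal $\nu$. The associated random set $\mathcal I\subseteq[N]$ has exactly $k$ elements and satisfies $\Pr(\mathcal J\subseteq\mathcal I)=\det K_{\mathcal J\mathcal J}$ for every $\mathcal J$. The covariance matrix of its indicator vector is therefore $\operatorname{Diag}(\nu)-K\circ K$, where $\circ$ is the entrywise product. By the Schur product theorem, this matrix is at most $\operatorname{Diag}(\nu)$.

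Let $p'$ be the law of $x=\bar x+\tau(\mathbf 1_{\mathcal I}-\nu)$. This portfolio belongs to $\mathcal X_k$, has mean $\bar x$, and satisfies
$$p'[\|v^\perp\|]^2\le\mathbb E\|v(x)-v(\bar x)\|^2\le\kappa_2\tau^2k\,\sigma_{\max}^2\le\kappa_2\sigma_{\max}^2/k.$$

To compare costs, let $\nu'_n$ be the probability that $x_n>0$ under $p$. Then $\sum_n\nu'_n\le k$. For $\bar x_n>0$, the value $\nu_n$ minimizes $y\mapsto\bar x_n^2/y+\tau^2y$ on $(0,1]$. Summing over these $n$ and using the Cauchy–Schwarz inequality, we obtain
$$
p[\|x\|^2]\ge\sum_n\frac{\bar x_n^2}{\nu'_n}\ge\sum_n\frac{\bar x_n^2}{\nu_n}=p'[\|x\|^2].
$$
This proves (E.2).

If $\bar t^{\,2}>\kappa_2\sigma_{\max}^2/k$, replace $p$ by $p'$ and keep the original number $U$. The right side of (E.1) does not increase. We may therefore assume both (E.1) and $\bar t^{\,2}\le\kappa_2\sigma_{\max}^2/k$.

**Selection of $r$ portfolios.** Define
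$$
\Phi(S)=\sup\big\{\mathbb E\psi(\bar m+Y)\mid(\mathbb EY)^2\le\theta S,\ \mathbb EY^2\le S\big\}.
$$
This function is nondecreasing, and mixing distributions shows that it is concave. By Lemma 1,
$$
\Phi(S)=\max_{\beta^2\le\theta}\phi\big(\bar m+\beta\sqrt S,\ (1-\beta^2)S\big).\tag{E.3}
$$
Let $s=r-3\ge3$ and $S_0=\alpha^2+\bar t^{\,2}/s$. Let $\rho\ge0$ be a supergradient of $\Phi$ at $S_0$.

For $\varepsilon>0$, put $\omega_i=(\|v_i^\perp\|+\varepsilon)/(\bar t+\varepsilon)$. Apply Lemma 3 to $\tilde p_i=p_i\omega_i$ with $q=3$, $\chi=1$, $z=0$, and
$$
f_i=\frac{(1,m_i,e^\top v_i)}{\omega_i}-(1,\bar m,\alpha),\qquad y_i=\frac{\sqrt\rho\,v_i^\perp}{\omega_i},\qquad c_i=\frac{C_i-p[C]}{\omega_i}.
$$
Dividing the resulting weights by $\omega_i$ gives a probability vector $w$ with at most $r$ positive entries. It satisfies $w[m]=\bar m$, $w[e^\top v]=\alpha$, and
$$
w[C]+\rho\|w[v^\perp]\|^2\le p[C]+\rho\,\bar t(\bar t+\varepsilon)/s .
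$$
The corresponding blend belongs to $\mathcal X_{rk}$. By (2) and the supergradient inequality,
$$
V(rk)\le w[C]+\Phi\big(\alpha^2+\|w[v^\perp]\|^2\big)\le p[C]+\Phi(S_0)+\rho\,\bar t\varepsilon/s .
$$

Let $\varepsilon\to0$, and take $\beta$ attaining (E.3) at $S_0$. We have
$$\sqrt{S_0}-\alpha\le\bar t/\sqrt s,\qquad(1-\beta^2)S_0\le(1-\beta^2)\alpha^2+\bar t^{\,2}/3.$$
The function $\phi$ is $a_{\max}$-Lipschitz in its first argument and nondecreasing in its second. Hence (E.1) gives
$$
V(rk)\le U+a_{\max}\sqrt\theta\,\frac{\bar t}{\sqrt s}\le U+a_{\max}\sigma_{\max}\sqrt{\frac{\kappa_1}{(r-3)k}},
$$
which proves (5).

**Sharpness.** Take $u(y)=y$, $\hat\mu=0$, and $\hat\Sigma=I$. Since $\kappa_1\le\kappa_2$, the worst-case expected loss of $x$ is $\sqrt{\kappa_1}\|x\|$. Thus $V(rk)\ge\sqrt{\kappa_1/(rk)}$. Choosing one asset uniformly at random gives $W(k)\le1/(2\gamma)+\sqrt{\kappa_1/N}$. Letting $N$ and $\gamma$ tend to infinity completes the proof.
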